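\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\wG}[1]{\mathbf{w}_{\mathrm{G},#1}}
\newcommand{\sg}{\sigma_{\mathrm{g}}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof for Weighted\\ Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the convergence theorem of Azimi-Abarghouyi and Tassiulas for weighted over-the-air federated learning. The proof follows only the mean and the variance of one local model. It covers all smooth losses, aggregation weights, batch sizes, and learning rates of the original theorem. The original bound is recovered exactly for convex losses and, with a brief additional argument, for nonconvex losses at small learning rates. Otherwise, the gradient variance is multiplied by an explicit factor below $2.6$. The uncorrected statement cannot be proved, because it is false. One counterexample shows that the aggregation error must be assumed to be centered. A second shows that, even then, the factor cannot always be one.
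\end{abstract}

\section{Introduction}
In federated learning (FL), devices train a common model by taking several stochastic gradient steps on their own data, after which a server averages the results \cite{mcmahan}. Over a wireless channel, the average can be estimated from simultaneous transmissions at the price of an aggregation error. The \texttt{WAFeL} scheme of Azimi-Abarghouyi and Tassiulas \cite{wafel} trades this error against gradient noise by tuning the aggregation weights. Its design rests on a convergence bound, \cite[Theorem 2]{wafel}, whose proof occupies eighteen displayed formulas. We shorten that proof and correct the bound.

\subsection{Prior Work}
The analysis in \cite{wafel} follows a pattern found in Zhou and Cong \cite{zhou}. One applies smoothness once per round, compares the local gradients with the initial gradient, and discards their squared norms using a condition on the learning rate. We keep this outline. The noise terms in \cite{zhou} exceed those of \cite{wafel} by a factor of the order of the number of local steps. For equal weights, equal batches, and exact aggregation, the constants of \cite{wafel} already appear as a special case of \cite[Theorem 1]{liu}.

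The delicate point is the second moment of a sum of local stochastic gradients. In \cite{wafel}, the sum is divided into true gradients and noise, and the two parts are treated as orthogonal, which they need not be. Separating them by Young's inequality, as in \cite{scaffold}, is valid. However, it doubles both parts and so narrows the range of learning rates.

We instead center the local model at its expectation, which is a known idea. Wang \emph{et al.} \cite{wang} use it for strongly convex losses. The variance recursion we need is used by Karbalayghareh, Love, and Brinton \cite[Lemma 2]{karb}, who control the mean by assuming bounded gradients. Glasgow, Yuan, and Ma \cite{glasgow} study the drift of the expected iterate and produce it with piecewise quadratic losses. Such a drift is one ingredient of our second counterexample.

\subsection{Key Contributions}
\textit{Short Proof:} After centering, a single Lipschitz estimate for a single device gives the descent of a whole round. No auxiliary lemma or gradient bound is needed (Theorem~\ref{main}).

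\textit{Original Constants:} The bound of \cite{wafel} holds unchanged for convex losses, for one local step, and for every smooth loss when $L\eta\tau\le1/12$ (Corollary~\ref{exact}). Here $L$ is the smoothness constant, $\eta$ the learning rate, and $\tau$ the number of local steps.

\textit{Necessity of the Corrections:} Theorem~\ref{main} differs from the original statement in two ways. It lists a hypothesis that \cite{wafel} uses only inside the proof, and it has a factor on the gradient variance. Neither change can simply be dropped (Theorems~\ref{bias} and~\ref{counter}). The convergence proof does not depend on these two results.

\textit{Notation:} The norm is Euclidean. For a random vector $\bx$, we write $\Var(\bx)=\E\|\bx-\E\bx\|^2$.

\section{System Model}
\subsection{Setup}
A server and $K$ devices minimize a differentiable loss $F:\mathbb{R}^s\to\mathbb{R}$ with minimum value $F^*$, starting from a given model $\wG{0}$. Device $k$ computes stochastic gradients $\nabla F_k(\bw,\boldsymbol\xi)$ from mini-batches $\boldsymbol\xi$ of size $B_k$. Each mini-batch is drawn independently of the past and of the other devices.

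\subsection{Learning Algorithm}
In round $t\in\{0,\ldots,T-1\}$, device $k$ sets $\bw_{k,t,0}=\wG{t}$ and computes, for $0\le i<\tau$,
\begin{align}
\bw_{k,t,i+1}=\bw_{k,t,i}-\eta\nabla F_k(\bw_{k,t,i},\boldsymbol\xi_{k,t,i}).
\end{align}
Given weights $\alpha_{k,t}\ge0$ with $\sum_k\alpha_{k,t}=1$, the server obtains\footnote{As in the proof in \cite{wafel}, the weights are treated as constants. Random weights fixed before the round are covered by conditioning. Weights that depend on the mini-batches of the current round are covered by neither analysis.}
\begin{align}
\wG{t+1}=\sum_{k=1}^K\alpha_{k,t}\bw_{k,t,\tau}+\boldsymbol\epsilon_t .
\end{align}
The channel and the receiver enter only through the aggregation error $\boldsymbol\epsilon_t$, whose mean square is $\MSE_t=\E\|\boldsymbol\epsilon_t\|^2$.

\section{Convergence Analysis}
The first two assumptions are those of \cite{wafel}. The third is used in \cite[Appendix A]{wafel}, where the terms linear in $\boldsymbol\epsilon_t$ are dropped.

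\textbf{Assumption 1 (Smoothness):} The gradient $\nabla F$ is $L$-Lipschitz. Hence $F(\bw+\bx)\le F(\bw)+\nabla F(\bw)^\top\bx+\frac L2\|\bx\|^2$.

\textbf{Assumption 2 (Gradient Noise):} For every $\bw$, the vector $\nabla F_k(\bw,\boldsymbol\xi)$ has mean $\nabla F(\bw)$ and variance at most $\sg^2/B_k$.

\textbf{Assumption 3 (Centered Aggregation Error):} Given the earlier rounds, $\boldsymbol\epsilon_t$ has mean zero and is uncorrelated with $\sum_k\alpha_{k,t}\bw_{k,t,\tau}$.

Put $a=L\eta\tau$, $\beta=L^2\eta^2\tau(\tau-1)/2$, and
\begin{align*}
\mathcal N_t=L\eta^3\frac{\tau(\tau-1)}2\sg^2\sum_{k=1}^K\frac{\alpha_{k,t}}{B_k}+\eta^2\tau\sg^2\sum_{k=1}^K\frac{\alpha_{k,t}^2}{B_k}.
\end{align*}
The learning rate condition of \cite{wafel} is $a+\beta\le1$, and its error term is $\mathcal I_t=\mathcal N_t+\MSE_t$. By the \emph{original bound} we mean the conclusion of \cite[Theorem 2]{wafel}, which is \eqref{rate} below with $\kappa$ replaced by $1$.

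\begin{theorem}\label{main}
Suppose that Assumptions 1--3 hold and $a+\beta\le1$. Let $\lambda\ge1$ be a Lipschitz constant of $\bw\mapsto\bw-\eta\nabla F(\bw)$, for instance $\lambda=1+L\eta$, and let $\kappa=\frac1\tau\sum_{j<\tau}\lambda^{2j}$. Then
\begin{align}\label{rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\wG{t})\|^2&\le\frac{2(F(\wG{0})-F^*)}{\eta\tau T}\nonumber\\
&\quad+\frac L{\eta\tau T}\sum_{t=0}^{T-1}(\kappa\mathcal N_t+\MSE_t).
\end{align}
\end{theorem}

\begin{IEEEproof}
Condition on the rounds before $t$. Let $\bg=\nabla F(\wG{t})$ and $\Psi(\bx)=2\bg^\top\bx+L\|\bx\|^2$. For one device $k$, write $\bx_i=\bw_{k,t,i}-\wG{t}$, $\bg_i=\E\nabla F(\bw_{k,t,i})$, $Q=\sum_{i<\tau}\|\bg_i\|^2$, and $v_k=\kappa\sg^2/B_k$.

A local step applies a $\lambda$-Lipschitz map $\Phi$ and adds conditionally centered noise. Since $\Var(\Phi(\bx))\le\E\|\Phi(\bx)-\Phi(\E\bx)\|^2$, we get $\Var(\bx_{i+1})\le\lambda^2\Var(\bx_i)+\eta^2\sg^2/B_k$. Also $\E\bx_i=-\eta\sum_{j<i}\bg_j$. For $i\le\tau$, the bound $\sum_{j<i}\lambda^{2j}\le i\kappa$ and the Cauchy--Schwarz inequality therefore give
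\begin{align}\label{moments}
\Var(\bx_i)\le\eta^2iv_k,\qquad\|\E\bx_i\|^2\le\eta^2iQ.
\end{align}
By Jensen's inequality and Assumption 1,
\begin{align}\label{drift}
\|\bg_i-\bg\|^2\le L^2\E\|\bx_i\|^2\le L^2\eta^2i(Q+v_k).
\end{align}
Summed over $i<\tau$, this reads $Q+\frac2\eta\bg^\top\E\bx_\tau+\tau\|\bg\|^2\le\beta(Q+v_k)$. Multiply by $\eta$ and add $L\|\E\bx_\tau\|^2\le\eta aQ$. As $a+\beta\le1$, the terms in $Q$ can be discarded, leaving
\begin{align}\label{device}
\Psi(\E\bx_\tau)\le-\eta\tau\|\bg\|^2+\eta\beta v_k.
\end{align}

Now let $\boldsymbol\Delta=\wG{t+1}-\wG{t}$. By Assumption 3 and the independence of the devices, $\E\boldsymbol\Delta$ is the weighted average of their vectors $\E\bx_\tau$, and $\Var(\boldsymbol\Delta)\le\eta^2\tau\sum_k\alpha_{k,t}^2v_k+\E\|\boldsymbol\epsilon_t\|^2$. Assumption 1, the convexity of $\Psi$, and \eqref{device} yield
\begin{align}\label{round}
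&2\E\{F(\wG{t+1})-F(\wG{t})\}\le\Psi(\E\boldsymbol\Delta)+L\Var(\boldsymbol\Delta)\nonumber\\
&\qquad\le-\eta\tau\|\bg\|^2+L\left(\kappa\mathcal N_t+\E\|\boldsymbol\epsilon_t\|^2\right).
\end{align}
Take total expectations, sum over $t$, and use $F\ge F^*$.
\end{IEEEproof}

\begin{remark}\label{size}
For $\lambda=1+L\eta$, comparison with an integral gives $\kappa\le(e^{2a}-1)/(2a)$, which tends to $1$ as $a\to0$. If $\tau=1$, then $\kappa=1$. If $\tau\ge2$, then $\beta\ge a^2/4$ forces $a<0.83$. Thus $\kappa<2.6$ in all cases.
\end{remark}

\begin{remark}
The proof in \cite{wafel} twice equates the second moment of a sum of stochastic gradients with that of the summed true gradients plus that of the summed noise. This overlooks the dependence of later gradients on earlier noise. For example, let $F(w)=-w^2/2$ on $[-1,1]$, start at $0$, and let the noises $n_0,n_1$ be independent random signs. The first two stochastic gradients add up to $(1+\eta)n_0+n_1$. Its second moment is $2+2\eta+\eta^2$, whereas the claimed identity gives $2+\eta^2$. The factor $\kappa$ accounts for this amplification.
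\end{remark}

The original constants are recovered in the following cases.

\begin{corollary}\label{exact}
Under the hypotheses of Theorem~\ref{main}, the original bound holds if $F$ is convex, or if $\tau=1$, or if $L\eta\tau\le1/12$.
\end{corollary}
\begin{IEEEproof}
The argument is given in Appendix A.
\end{IEEEproof}

\begin{remark}
The correction amounts to replacing $\sg^2$ by $\kappa\sg^2$. The aggregation cost metric of \cite{wafel} therefore keeps its form. Its two weight selection algorithms do not use $\sg^2$ and need no change.
\end{remark}

\section{Necessity of the Corrections}
\subsection{Biased Aggregation}
The receiver of \cite{wafel} outputs an equalized channel signal plus a constant vector that restores the average entry of the aggregate. This does not imply Assumption 3.

\begin{theorem}\label{bias}
For the receiver of \cite{wafel}, Assumptions 1 and 2 and $a+\beta\le1$ do not imply the original bound.
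\end{theorem}
\begin{IEEEproof}
Take $K=\tau=L=1$, $\eta=1/2$, $\sg=0$, and $\wG{0}=\mathbf 0$. Let $F(\bw)=\frac12\|\bw-\bw^*\|^2$ with $\bw^*=[1,-1]^\top$, and let the channel gain be zero. The equalizer \cite[(17)]{wafel} then vanishes. The local model $\bw^*/2$ has average entry zero, so the receiver \cite[(14)]{wafel} returns $\mathbf 0$ in every round. Thus $\MSE_t=1/2$, in agreement with \cite[(22)]{wafel}. The original bound reads $2\le4/T+1$, which is false for $T=5$. The expectations of both sides are continuous in the gain, so the failure persists for small nonzero gains.
\end{IEEEproof}

\subsection{Noise Amplification}
We next consider errors that do satisfy Assumption 3, without tying them to a particular receiver.

\begin{theorem}\label{counter}
There is an instance satisfying Assumptions 1--3 and $a+\beta\le1$ for which the original bound fails. It has six devices, equal weights, and equal batch sizes. Its aggregation errors are symmetric and are independent of each other and of all mini-batches.
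\end{theorem}
\begin{IEEEproof}
The instance is constructed in Appendix B.
\end{IEEEproof}

\begin{remark}
In this instance, the local models move through a region of negative curvature, which amplifies their noise. Their average lands in a region of curvature $+L$, where that noise is most costly. The instance has $a\approx0.73$ and $\MSE_t>0$. It does not decide whether the original bound holds at all admissible learning rates when $\MSE_t=0$, the case of \cite[Corollary 1]{wafel}. We also do not claim that $2.6$ or $1/12$ is optimal.
\end{remark}

\section{Conclusions}
We reduced the convergence analysis of weighted over-the-air FL to two moment bounds and one Lipschitz estimate. With a centered aggregation error, the bound of \cite{wafel} holds as stated for convex losses and for small learning rates. It is false in general, and it becomes true on the whole original range once the gradient variance is multiplied by $\kappa<2.6$.

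\appendices
\section{Proof of Corollary~\ref{exact}}
If $\tau=1$, then $\kappa=1$. If $F$ is convex, the difference $\mathbf h=\nabla F(\bx)-\nabla F(\by)$ satisfies $\mathbf h^\top(\bx-\by)\ge\|\mathbf h\|^2/L$ \cite[Theorem 2.1.5]{nesterov}. Since $L\eta\le1$, this gives $\|\bx-\by-\eta\mathbf h\|\le\|\bx-\by\|$, so we may take $\lambda=\kappa=1$.

Now let $a\le1/12$ and $\lambda=1+L\eta$, so that $\kappa<1.09$ by Remark~\ref{size}. We sharpen \eqref{device}. Put $W=\beta(Q+v_k)$ and $\mathbf d=\sum_{i<\tau}(\bg_i-\bg)$. From \eqref{drift} we have $Q\le2\tau\|\bg\|^2+2W$. As $\beta\le a^2/2$,
\begin{align*}
\tfrac{80}{81}W\le(1-a^2)W\le a^2\tau\|\bg\|^2+\beta v_k.
\end{align*}
Induction on $\tau$ shows that $\sum_{i<\tau}\sqrt i\le\frac23\tau\sqrt{\tau-1}$, so \eqref{drift} also gives $\|\mathbf d\|^2\le\frac89\tau W$. By convexity of the squared norm,
\begin{align*}
&\|\bg\|^2+L\Psi(\E\bx_\tau)=\|(1-a)\bg-L\eta\mathbf d\|^2\\
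&\quad\le\frac{(1-a)^2}{1-0.9a}\|\bg\|^2+\frac{L^2\eta^2}{0.9a}\|\mathbf d\|^2\\
&\quad\le\Bigl(1-1.1a+\frac{0.01a^2}{1-0.9a}+a^3\Bigr)\|\bg\|^2+L\eta\beta v_k.
\end{align*}
The last bracket is at most $1-1.09a\le1-\kappa a$. Hence \eqref{device} and \eqref{round} hold with $-\kappa\eta\tau\|\bg\|^2$ in place of $-\eta\tau\|\bg\|^2$. Summing over $t$ and dividing by $\kappa\ge1$ gives the original bound.

\section{Proof of Theorem~\ref{counter}}
Let $L=1$, $K=6$, $B_k=1$, $\alpha_{k,t}=1/6$, and $T=2000$. Let $a=0.855^2$ and $\eta=a/\tau$, with $\tau$ sufficiently large. Then $a+\beta\le a+a^2/2<1$.

\textit{Two scalar sequences:} All polynomial coefficients below are exact. Define
\begin{align*}
m(u)&=16u^2-8u^3-4.8u^4+0.48u^5+2.48u^6-1.2u^7,\\
A(u)&=15+4.5u^2-5.7u^3+4.89u^4-1.86u^5+0.9u^6,
\end{align*}
and put $r=uA$ and $D=r'-2u(0.6r-0.8m)$. Expanding, with $\bar u=1-u$, gives
\begin{align*}
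m'&=2u(16-0.6m-0.8r),\\
D&=15-4.5u^2+2.8u^3+6.25u^4-12u^5\\
&\quad+1.2u^6+6.2u^7-3u^8,\\
A+D&=30-u^3\bigl[2.9\bar u^5+1.12u^4\bar u+0.32u^5\\
&\quad+u\bar u^2(3.36\bar u^2-1.7u\bar u+1.64u^2)\bigr].
\end{align*}
On $[0,1]$, comparing coefficients shows that $A\ge13.8$, $D>0$, and $r'>0$. The square bracket is nonnegative there, since its quadratic form is positive definite. Hence $0<AD\le225$.

For $0\le i\le\tau$, let $u_i=\sqrt{i\eta}$ and $r_i=r(u_i)$. Set $m_0=0$ and, for $i<\tau$,
\begin{align*}
m_{i+1}&=m_i+\eta(16-0.6m_i-0.8r_i),\\
\delta_i&=r_{i+1}^2-\bigl(r_i+\eta(0.6r_i-0.8m_i)\bigr)^2.
\end{align*}
Both $m$ and $r^2$ are continuously differentiable functions of $u^2$. The first recursion is Euler's method for the linear equation that $m$ solves in this variable. Therefore, uniformly in $i$ as $\tau\to\infty$,
\begin{align*}
m_i=m(u_i)+o(1),\qquad\delta_i/\eta=A(u_i)D(u_i)+o(1).
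\end{align*}
In particular, all $\delta_i$ are positive for large $\tau$, and $\sg^2:=\max_i\delta_i/\eta^2$ satisfies $\eta\sg^2\le225+o(1)$. Since $m(0.855)=4.9184\ldots$ and $r(0.855)=14.3998\ldots$, for large $\tau$ we also have
\begin{align}\label{ends}
4.918<m_\tau<4.919,\qquad14.399<r_\tau<14.4.
\end{align}
As $0\le r_i<14.4$, the recursion gives
\begin{align}\label{range}
0\le m_i\le16u_i^2\le\min\{12,2r_i\}.
\end{align}

\textit{The loss:} Let the model space be the orthogonal sum of lines with unit vectors $\mathbf e_0,\ldots,\mathbf e_T$ and of planes $E_{t,k}$, for $0\le t<T$ and $1\le k\le6$. Let $\bP_{t,k}$ be the orthogonal projection onto $E_{t,k}$. Let $\bP_t$ be the one onto the span of $\mathbf e_0,\ldots,\mathbf e_t$ and all $E_{t',k}$ with $t'<t$. Define
\begin{align*}
\mathcal C&=\{\bw:\|\bP_t\bw\|+2\|\bP_{t,k}\bw\|\le16\ \text{for all }t<T,\ k\},\\
M(\bw)&=\min_{\bx}\bigl\{16\dist(\bx,\mathcal C)+\tfrac12\|\bw-\bx\|^2\bigr\},\\
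F(\bw)&=\tfrac12\|\bw\|^2-2M(\bw).
\end{align*}
The set $\mathcal C$ is closed and convex, so $M$ is the Moreau envelope of a finite convex function. For any such envelope, the minimizer $\bp(\bw)$ is unique, $\nabla M(\bw)=\bw-\bp(\bw)$, and $\bw\mapsto2\bp(\bw)-\bw$ is $1$-Lipschitz \cite{moreau,bauschke}. Thus $\nabla F(\bw)=2\bp(\bw)-\bw$, and Assumption 1 holds.

Since $\mathbf 0\in\mathcal C$, we have $F(\bw)\ge\frac12\|\bw\|^2-32\|\bw\|$, so $F$ attains a minimum $F^*\ge-512$. If $d=\dist(\bw,\mathcal C)\le16$, then $\bp(\bw)$ is the projection of $\bw$ onto $\mathcal C$. Indeed, a point at distance $d'$ from $\mathcal C$ has objective value at least $16d'+\frac12(d-d')^2\ge\frac12d^2$. In particular, $F(\bw)=\frac12\|\bw\|^2$ and $\nabla F(\bw)=\bw$ on $\mathcal C$.

\textit{The invariant:} Start at $\wG{0}=16\mathbf e_0$. We show by induction that $\wG{t}=16\bz\in\mathcal C$ for a unit vector $\bz=\bP_t\bz$. Given this in round $t$, a vector $\bw$ belongs to $\mathcal C$ whenever, for some $c\ge0$,
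\begin{align}\label{test}
&\bP_t\bw=c\bz,\qquad c+2\max_k\|\bP_{t,k}\bw\|\le16,\nonumber\\
&\bP_{t+1}\bw=\bw,\qquad\|\bw\|\le16.
\end{align}
This is because the constraints of earlier rounds see only $c\bz\in\mathcal C$, and those of later rounds reduce to $\|\bw\|\le16$.

\textit{Local steps:} We arrange that
\begin{align}\label{local}
\bw_{k,t,i}=(16-m_i)\bz+r_i\by
\end{align}
for some unit vector $\by\in E_{t,k}$. For $i=0$, any fixed $\by$ will do. Given \eqref{local}, put $q=(2m_i+r_i)/5$ and $\bp=(16-2q)\bz+q\by$. By \eqref{range} we have $0\le q\le8$, so $\bp\in\mathcal C$ by \eqref{test}. Moreover,
\begin{align*}
\bw_{k,t,i}-\bp=\tfrac15(2r_i-m_i)(\bz+2\by)
\end{align*}
is a nonnegative multiple of $\bz+2\by$ of norm below $16$. Every $\bx\in\mathcal C$ satisfies $(\bz+2\by)^\top\bx\le16$, with equality at $\bp$. Hence $\bp$ is the projection of $\bw_{k,t,i}$ onto $\mathcal C$, and
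\begin{align*}
\nabla F(\bw_{k,t,i})=(16-0.6m_i-0.8r_i)\bz-(0.6r_i-0.8m_i)\by.
\end{align*}
Let the gradient noise be $\pm\mathbf n$ with a fair sign, where $\mathbf n\in E_{t,k}$ is orthogonal to $\by$ and has norm $\sqrt{\delta_i}/\eta\le\sg$. The definitions of $m_{i+1}$ and $\delta_i$ then give \eqref{local} for $i+1$.

\textit{Aggregation:} The average of the six local models has squared norm $S=(16-m_\tau)^2+r_\tau^2/6$, and $157.34<S<158$ by \eqref{ends}. Let $\boldsymbol\epsilon_t=\pm\sqrt{256-S}\,\mathbf e_{t+1}$ with an independent fair sign. Then Assumption 3 holds and $\|\wG{t+1}\|=16$. Since $r_\tau/3<m_\tau$, condition \eqref{test} holds for $\wG{t+1}$ with $c=16-m_\tau$. This completes the induction.

\textit{The datasets:} Device $k$ can query only finitely many points $\bw_j$. Each determines $t$, through its last nonzero $\mathbf e$-coordinate, and then $i$, through $r_i$. So each carries one prescribed vector $\mathbf n_j$. Put $\theta_j=\|\bw-\bw_j\|^2/\rho^2$ and
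\begin{align*}
H_k(\bw)=\sum_j\mathbf n_j^\top(\bw-\bw_j)\max\{1-\theta_j,0\}^2,
\end{align*}
with $\rho$ so small that the summands have disjoint supports. On the $j$-th support, $\nabla H_k$ is $\mathbf n_j$ multiplied by a symmetric matrix with eigenvalues $(1-\theta_j)^2$ and $(1-\theta_j)(1-5\theta_j)$, both in $[-1,1]$. Hence $\nabla H_k(\bw_j)=\mathbf n_j$, and $\|\nabla H_k\|\le\sg$ everywhere. A dataset of two samples with losses $F\pm H_k$ therefore produces the required noise and satisfies Assumption 2.

\textit{Failure of the bound:} We have $F(\wG{0})=128$. In every round, $\|\nabla F(\wG{t})\|^2=256$ and $\MSE_t=256-S<98.66$. For large $\tau$,
\begin{align*}
\mathcal N_t\le\eta\sg^2\left(a^2/2+a/6\right)<87.54.
\end{align*}
Multiplied by $a$, the original bound would give
\begin{align*}
256a\le\frac{2(128+512)}{2000}+87.54+98.66=186.84.
\end{align*}
However, $256a=187.1424$, so the original bound fails.

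\end{document}
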